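# Strong Secrecy Over the Two-Way Wiretap Channel Without Resolvability

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short proof that the rate region of Pierrot and Bloch is achievable with strong secrecy over discrete or Gaussian memoryless two-way wiretap channels. The existing route combines multiple-access resolvability, key exchange, and an elimination of auxiliary rates. We need none of these. The users run ordinary random channel codes, hash the two indices exchanged in one block, and use the result as a one-time pad in the next. The encoders thus use feedback, as the model allows. The same argument handles key generation from channel noise, for finite alphabets or Gaussian laws, and recovers the enlarged Gaussian region under average power constraints.

## I. INTRODUCTION

Wyner [1] showed that channel noise can protect a message from an eavesdropper. When two users transmit at once, they gain two further resources: their signals interfere at the eavesdropper, and each can react to what the other has sent. Tekin and Yener [2] exploited the first through cooperative jamming, and He and Yener [3] and El Gamal *et al.* [4] exploited the second.

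Pierrot and Bloch [5] obtained strong secrecy for this model. They proved a cooperative jamming region [5, Prop. 1, Cor. 1] from Steinberg's multiple-access resolvability [6]. They then enlarged it by key exchange to the region $\mathcal R^{\mathrm F}$ of [4], and enlarged it again by key generation on the Gaussian channel.

The simplest proofs we know keep this architecture. Hayashi and Chen [7] obtain the cooperative jamming region from a Rényi form of multiple-access resolvability, with three rate conditions. Chen and Hayashi [8] reach $\mathcal R^{\mathrm F}$ by splitting each user's index into four parts, tracking the leakage across rounds, and removing eight auxiliary rates by Fourier–Motzkin elimination. Recent work on one-sided secrecy [9] also rests on resolvability and key exchange. A polar code for cooperative jamming appears in [10].

We prove the achievability of $\mathcal R^{\mathrm F}$ directly, and the cooperative jamming region follows by inclusion. There are three steps:

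- *Transmission.* The users exchange uniform indices with ordinary channel codes. Bayes' rule bounds the eavesdropper's posterior probability of the pair of indices.
- *Hashing.* Both users know this pair, so they can hash it as a single object. Jensen's inequality shows that the result is a secret key.
- *Padding.* The key encrypts the next messages. Ciphertexts are uniform, so the blocks are exactly i.i.d. and the chain rule bounds the leakage.

Because the pair is hashed as one object, the multiple-access structure of the eavesdropper's channel plays no role. We never approximate her output distribution, and only one of her three mutual informations appears.

The tools are known. The closest scheme is that of Amariucai and Wei [11], who bin a codeword after transmission over a one-way fading channel and use the bin as the next key. They keep the ciphertext and the new key in separate parts of the index, whereas we hash everything. Keys drawn from earlier blocks also appear in [12], [13], and Sultana and Chou [14] recycle randomness by hashing to build multiple-access resolvability codes. Our hashing step is privacy amplification [15], [16], and our posterior bound is the converse argument of Verdú and Han [17]. We prove both in full. Our contribution is to show that they can replace resolvability and key exchange altogether.

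Section II fixes the model. Section III and Appendix A contain the whole proof of the main result. Section IV adds key generation, Section V treats the Gaussian channel with power constraints, and Section VI concludes.

## II. PROBLEM STATEMENT

*Notation:* Logarithms are binary, $\mathbb H$ and $\mathbb I$ denote entropy and mutual information, and $[x]^+=\max(x,0)$. A quantity is *negligible* if it is $O(2^{-cn})$ for some $c>0$, and an event is negligible if its probability is. We ignore the rounding of string lengths, which costs only constant factors.

For a pair $(A,A')$ with finite mutual information, $\ell(a;a')$ is the density of $p_{AA'}$ with respect to $p_Ap_{A'}$, extended to sequences as a product. We use two standard facts.

- **(F1)** Suppose that $A$ is finite-valued or that $(A,A')$ is jointly Gaussian. For i.i.d. pairs and fixed $\delta>0$, we have $|\frac1n\log\ell(A^n;A'^n)-\mathbb I(A;A')|\le\delta$ outside a negligible event.
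- **(F2)** If $A^n\sim p_A^n$ and $A'^n\sim p_{A'}^n$ are independent, then $\mathbb P(\ell(A^n;A'^n)\ge t)\le1/t$.

Fact (F2) is Markov's inequality. Fact (F1) is Chernoff's bound, which applies because $\log\ell$ has a finite moment generating function near zero. Indeed, $\mathbb E\,\ell\le|\mathcal A|$ and $\mathbb E\,\ell^{-1}\le1$ in the finite case, and $\log\ell$ is a quadratic polynomial in the Gaussian case.

Alice (user 1) and Bob (user 2) communicate over a memoryless channel $p_{Y_1Y_2Z|X_1X_2}$. User $i$ sends $X_i$ and receives $Y_i$, while Eve receives $Z$. The model is that of [5].

*Definition 1:* In a *code* of length $n$ and rates $(R_1,R_2)$, user $i$ holds a uniform message $M_i$ of $nR_i$ bits and local randomness, all independent. Each channel input is a function of the sender's message, local randomness, and past outputs. At the end, each user estimates the other's message.

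*Definition 2:* A rate pair is *achievable* if there are codes whose error probability and leakage $\mathbb I(M_1M_2;Z^n)$ both tend to zero. The closure of the set of achievable pairs is $\bar{\mathcal R}^{2\mathrm W}$.

It suffices to construct codes whose lengths are the multiples of a fixed integer, since idle symbols fill the gaps.

Let $\mathcal P$ be the set of laws $p_{C_1}p_{C_2}p_{X_1|C_1}p_{X_2|C_2}p_{Y_1Y_2Z|X_1X_2}$, discrete or jointly Gaussian, for which
$$I_1\triangleq\mathbb I(C_1;Y_2|X_2),\qquad I_2\triangleq\mathbb I(C_2;Y_1|X_1),\qquad I_e\triangleq\mathbb I(C_1C_2;Z)$$
are finite. Since $C_1$ and $X_2$ are independent, $I_1=\mathbb I(C_1;X_2Y_2)$, and likewise for $I_2$. We write $C=(C_1,C_2)$.

## III. HASHING-BASED COOPERATIVE JAMMING

### A. Hashing and Padding

We first reduce secure communication to a weaker task. The users must deliver uniform strings to each other and end with a common record that Eve cannot guess.

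*Definition 3:* A *round* of length $n$ and rates $(R_1,R_2)$ is a protocol for $n$ channel uses, possibly depending on a public random code $\mathcal C$. User $i$ starts with a string $U_i$ of $nR_i$ bits. Each user ends with an estimate of a finite-valued *transcript* $S$ that includes $(U_1,U_2)$. The pair $(U_1,U_2)$ is uniform and independent of $\mathcal C$ and of the local randomness.

*Lemma 1 (Hashing and padding):* Let $\delta>0$. Consider rounds of rates $(R_1,R_2)$ whose length $n$ runs over the multiples of a fixed integer. Let $T$ be $(Z^n,\mathcal C)$, possibly together with other variables of the round. Suppose that, outside a negligible event, both estimates equal $S$ and
$$p(S|T)\le2^{-n(R_1+R_2+\delta)}.\tag{1}$$
Then $(R_1,R_2)\in\bar{\mathcal R}^{2\mathrm W}$.

*Proof:* See Appendix A. ∎

*Remark:* No particular part of $S$ has to be secret. Eve may even learn $U_1$ and $U_2$, which will serve as ciphertexts.

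### B. Achievable Region

*Proposition 1:* Let $\mathcal R^{\mathrm F}$ be the set of nonnegative pairs that satisfy, for some $p\in\mathcal P$,
$$R_1\le I_1,\qquad R_2\le I_2,\qquad R_1+R_2\le I_1+I_2-I_e.\tag{2}$$
Then $\mathcal R^{\mathrm F}\subseteq\bar{\mathcal R}^{2\mathrm W}$.

*Proof of Proposition 1:* The set $\bar{\mathcal R}^{2\mathrm W}$ is closed and contains the origin. After shrinking the rates slightly, we may therefore assume that the sum constraint is strict and that $R_i<I_i$ unless $I_i=0$. If $C_i$ is discrete with infinitely many values, merge all but finitely many of them. This changes $I_1,I_2,I_e$ arbitrarily little and makes (F1) applicable.

Put $Q_i=[I_i-2\delta]^+$, with $\delta>0$ so small that
$$R_i\le Q_i,\qquad R_1+R_2\le Q_1+Q_2-I_e-3\delta.\tag{3}$$

*Code creation:* The code $\mathcal C$ consists of independent words $c_i(w)\sim p_{C_i}^n$, for $w\in\{0,1\}^{nQ_i}$ and $i=1,2$. User $i$ extends $U_i$ with fresh uniform bits to an index $W_i$ of $nQ_i$ bits, and sends $c_i(W_i)$ through $p_{X_i|C_i}$. The transcript is $S=(W_1,W_2)$. Averaged over $\mathcal C$, the transmitted words $C^n$, the inputs, and the outputs are i.i.d. with law $p$.

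*Probability of error analysis:* If $Q_1=0$, Bob has nothing to decode. Otherwise he looks for the unique $w$ with
$$\ell(c_1(w);X_2^nY_2^n)\ge2^{n(I_1-\delta)}.$$
By (F1), the true index passes this test outside a negligible event. Every other word is independent of $(X_2^n,Y_2^n)$. By (F2), the probability that one of them passes is at most $2^{nQ_1}2^{-n(I_1-\delta)}=2^{-n\delta}$. Alice decodes in the same way.

*Posterior analysis:* Let $\Lambda$ be the density of $Z^n$ given $\mathcal C$, with respect to $p_Z^n$. Bayes' rule gives
$$p(S|Z^n,\mathcal C)=2^{-n(Q_1+Q_2)}\,\frac{\ell(C^n;Z^n)}{\Lambda(Z^n)}.\tag{4}$$
By (F1), $\ell(C^n;Z^n)\le2^{n(I_e+\delta)}$ outside a negligible event. Moreover, a density is rarely small under its own law:
$$\mathbb P\big(\Lambda(Z^n)<2^{-n\delta}\,\big|\,\mathcal C\big)=\int_{\{\Lambda<2^{-n\delta}\}}\Lambda\,dp_Z^n\le2^{-n\delta}.\tag{5}$$

*Conclusion:* Outside a negligible event, (4) is at most $2^{-n(Q_1+Q_2-I_e-2\delta)}$. By (3), this gives (1), and Lemma 1 applies. ∎

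*Corollary 1 ([5, Prop. 1, Cor. 1]):* A nonnegative pair belongs to $\bar{\mathcal R}^{2\mathrm W}$ if, for some $p\in\mathcal P$ and some $R_1',R_2'$,
$$R_i+R_i'\le I_i,\qquad R_i'\ge\mathbb I(C_i;Z)\quad(i=1,2),\qquad R_1'+R_2'\ge I_e.$$
The same holds if $R_i\le I_i-\mathbb I(C_i;Z)$ for $i=1,2$ and $R_1+R_2\le I_1+I_2-I_e$.

*Proof:* Either set of conditions implies (2). ∎

*Remark:* Corollary 1 is the inclusion stated in [5], and Proposition 1 is the strong secrecy form of [5, Prop. 2]. The codes built in [5], [7] for the smaller region have the additional feature of using no feedback. Ours use feedback throughout, as Definition 1 permits.

## IV. KEY GENERATION

### A. Describing the Channel Output

Channel noise can make the transcript harder to guess. To exploit it, Bob describes his observation to Alice, and both add the description to $S$. Define
$$O_1=(C,X_1,Y_1),\qquad O_2=(X_2,Y_2),\qquad O_e=(C,Z).$$
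Let $V$ be generated from $O_2$ through a channel $p_{V|O_2}$. Throughout this section, all variables are finite-valued, or all are jointly Gaussian with $\mathbb I(V;O_2)<\infty$. Put
$$r=\mathbb I(V;O_2)-\mathbb I(V;O_1)\ge0,\qquad\kappa=\mathbb I(V;O_1)-\mathbb I(V;O_e).$$
The next lemma is Wyner–Ziv coding [18], with a rejection sampler in the spirit of [19] as encoder.

*Lemma 2 (Description):* Let $\delta>0$ and let $(O_1^n,O_2^n,O_e^n)$ be i.i.d. There is an independent random code $\mathcal D$ with the following properties. From $O_2^n$, $\mathcal D$, and local randomness, Bob computes a finite-valued $J$. The pair $(J,\mathcal D)$ determines a label $F$ of $n(r+4\delta)$ bits. Outside a negligible event, $J$ is correctly decoded from $(F,O_1^n,\mathcal D)$ and
$$p(J|O_e^n,\mathcal D)\le2^{-n(r+\kappa)}.\tag{6}$$

*Proof:* See Appendix B. ∎

### B. Achievable Region With Key Generation

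*Proposition 2:* Let $p\in\mathcal P$ and $V$ be as above, with $r<I_2$. Then $\bar{\mathcal R}^{2\mathrm W}$ contains every nonnegative pair with
$$R_1\le I_1,\qquad R_2\le I_2-r,\qquad R_1+R_2\le[I_1+I_2-I_e]^++\kappa.\tag{7}$$
The same holds with the users exchanged.

*Remark:* Secrecy from a channel and secrecy from a source add up similarly in the one-way model of [20].

*Proof of Proposition 2:* Shrink the rates and define $Q_i$ as before. Take $\delta$ so small that $Q_1\ge R_1$ and $Q_2\ge R_2+r+4\delta$.

*Code creation:* A round now consists of $L$ blocks of length $n$. Each is coded as in Proposition 1, with its own independent codebooks, and carries $nR_i$ bits of $U_i$. After block $b<L$, Bob computes $(J_b,F_b)$ with an independent code $\mathcal D_b$. He puts $F_b$ in his next index in place of as many fresh bits. The transcript $S$ consists of all the indices and all the $J_b$, and $\mathcal C$ collects all the codes.

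*Probability of error analysis:* The indices of a block are independent of its codebooks. Hence, averaged over $\mathcal C$, its symbols are again i.i.d. with law $p$, and its indices are decoded as before. Alice then knows $O_1^n$ in every block and every label $F_b$, so she recovers every $J_b$ by Lemma 2.

*Posterior analysis:* Apart from the labels, the indices contain
$$t=nL(Q_1+Q_2)-n(L-1)(r+4\delta)$$
independent uniform bits. Multiply the conditional laws block by block. Given $\mathcal C$, the joint density of $(S,Z^{nL})$ with respect to counting measure and $p_Z^{nL}$, at the realized point, is
$$2^{-t}\prod_{b=1}^{L}\ell(C^n_{(b)};Z^n_{(b)})\prod_{b=1}^{L-1}p(J_b|O^n_{e,(b)},\mathcal D_b),\tag{8}$$
where $(b)$ marks block $b$. Divide by the density of $Z^{nL}$ given $\mathcal C$, and use (F1), (5), and (6). Outside a negligible event,
$$p(S|Z^{nL},\mathcal C)\le2^{-nL(Q_1+Q_2-I_e-2\delta)-n(L-1)(\kappa-4\delta)}.\tag{9}$$

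For a second bound, let $T$ consist of $Z^{nL}$, $\mathcal C$, and all the indices. By (8), the $J_b$ are independent given $T$, each being conditioned on its label. Since $F_b$ has $n(r+4\delta)$ bits, $p(F_b|O^n_{e,(b)},\mathcal D_b)\ge2^{-n(r+5\delta)}$ except with probability at most $2^{-n\delta}$. Hence, outside a negligible event,
$$p(S|T)=\prod_{b=1}^{L-1}\frac{p(J_b|O^n_{e,(b)},\mathcal D_b)}{p(F_b|O^n_{e,(b)},\mathcal D_b)}\le2^{-n(L-1)(\kappa-5\delta)}.\tag{10}$$

*Conclusion:* As $\delta\to0$ and $L\to\infty$, the exponents per channel use in (9) and (10) tend to $I_1+I_2-I_e+\kappa$ and to $\kappa$. The larger limit exceeds $R_1+R_2$. Lemma 1 therefore applies for some fixed $\delta$ and $L$. ∎

## V. GAUSSIAN TWO-WAY WIRETAP CHANNEL

Consider the channel
$$Y_1=\sqrt{g_1}X_1+X_2+N_{21},\qquad Y_2=X_1+\sqrt{g_2}X_2+N_{12},$$
$$Z=\sqrt{h_1}X_1+\sqrt{h_2}X_2+N_e,$$
with independent standard Gaussian noises. As in [5], a code of length $n$ must satisfy $\mathbb E\|X_i^n\|^2\le n\rho_i$, where $\rho_i>0$.

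### A. Power Constraints

Propositions 1 and 2 remain valid under these constraints whenever $\mathbb EX_i^2\le\rho_i$. Indeed, averaged over $\mathcal C$, the inputs of each block are i.i.d. The empirical power of a round therefore converges to $\mathbb EX_i^2$ in $L^1$, and so does its conditional expectation given $\mathcal C$.

Appendix A chains $B$ identically distributed rounds, and its code selection succeeds with probability at least $1/2$. For large $n$, we may thus also require that each user's power in a round be at most $(1+1/B)\rho_i$. One silent round at the end restores the constraint and leaks nothing. Its cost in rate vanishes as $B\to\infty$.

### B. Key Generation From the Jamming Noise

Let $X_i=C_i+N_{ii}$, where $C_i\sim\mathcal N(0,\rho_i-\nu_i)$ and $N_{ii}\sim\mathcal N(0,\nu_i)$ are independent and $0\le\nu_i\le\rho_i$. Then
$$I_i=\frac12\log\frac{1+\rho_i}{1+\nu_i},\qquad I_e=\frac12\log\frac{1+h_1\rho_1+h_2\rho_2}{1+h_1\nu_1+h_2\nu_2},$$
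and the variance of $N_{11}$ given $(C,Z)$ is
$$\tau=\frac{\nu_1(1+h_2\nu_2)}{1+h_1\nu_1+h_2\nu_2}.$$

*Proposition 3:* Let $0\le r\le I_2$ and
$$\kappa=\tfrac12\log\big(1+\tau(1-2^{-2r})\big).\tag{11}$$
Under the power constraints, every nonnegative pair satisfying (7) belongs to $\bar{\mathcal R}^{2\mathrm W}$, and likewise with the users exchanged. If $1+h_2\rho_2\le h_1$ and $1+h_1\rho_1\le h_2$, some choice of $(\nu_1,\nu_2,r)$ gives a nonzero pair, whereas (2) gives none for any $(\nu_1,\nu_2)$.

*Proof:* For $0<r<I_2$, take $V=Y_2-\sqrt{g_2}X_2+N'$, where $N'$ is independent Gaussian noise of variance $\sigma^2=1/(2^{2r}-1)$. The variances of $V$ given $O_2$, $O_1$, and $O_e$ are $\sigma^2$, $1+\sigma^2$, and $1+\sigma^2+\tau$. Proposition 2 therefore applies with the stated $r$ and $\kappa$. The case $r=0$ follows from Proposition 1, and the case $r=I_2>0$ by closure.

For the last claim, $1+h_2\rho_2\le h_1$ gives
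$$\frac1{1+\nu_1}\le\frac{h_1}{1+h_1\nu_1+h_2\rho_2},$$
so $I_1\le\mathbb I(C_1;Z)$. Symmetrically, $I_2\le\mathbb I(C_2;Z)$. As $C_1$ and $C_2$ are independent, $I_1+I_2\le I_e$, and (2) admits no nonzero pair. On the other hand, if $\nu_1>0$, $\nu_2<\rho_2$, and $0<r<I_2$, the nonzero pair $(0,\min(I_2-r,\kappa))$ satisfies (7). ∎

*Remark:* Proposition 3 recovers the region $\bar{\mathcal R}^{\mathrm K}$ and the strict gain of [5, Prop. 4]. Expression (11) is the Watanabe–Oohama key rate [21] of the scalar source used there. In the notation of [5, Sec. IV], the final rate of user $i$ is $R_i^{\mathrm s}+R_i^{\mathrm e}+\bar R_i^{\mathrm e}$. If Bob speaks publicly at rate $r$, then $\bar R_1^{\mathrm e}\le R_1^{\mathrm o}$ and $\bar R_2^{\mathrm e}+r\le R_2^{\mathrm o}$, so [5, (15), (16)] give the individual bounds in (7). Also $R_1^{\mathrm e}+R_2^{\mathrm e}\le R_1^{\mathrm k}+R_2^{\mathrm k}$ and $\bar R_1^{\mathrm e}+\bar R_2^{\mathrm e}\le\kappa$, so [5, (15)–(17)] give the sum bound. We do not treat the generic recipe of [5, Sec. IV-C] for an unspecified source, which involves a second auxiliary variable.

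## VI. CONCLUSION AND PERSPECTIVES

On a two-way channel, both users learn both indices. Strong secrecy then needs only one estimate on the eavesdropper, namely that her posterior probability of this common transcript is small. Cooperative jamming and key exchange are covered together, and key generation amounts to lengthening the transcript.

The error probability and the leakage of our codes decay exponentially, but we have not optimized the exponents or compared them with those of [7], [8]. Since Lemma 1 allows any interactive protocol inside a round, it could also be applied to key generation with discussion in both directions.

## APPENDIX A
## PROOF OF LEMMA 1

*Hashing:* Let $k=nR_1+nR_2$. Let $h$ be a uniformly random function from transcripts to $\{0,1\}^k$, independent of the round, and put $K=h(S)$. Given $(S,T)$, any other transcript has the same hash as $S$ with probability $2^{-k}$. The mean of $p(K|T,h)$ over $h$ is thus at most $p(S|T)+2^{-k}$. By Jensen's inequality,
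$$k-\mathbb H(K|T,h)=\mathbb E\log\big(2^kp(K|T,h)\big)\le\mathbb E\log\big(1+2^kp(S|T)\big).\tag{12}$$
The last logarithm is at most $\log(1+2^{-n\delta})$ when (1) holds, and it never exceeds $k+1$. Hence (12) is negligible.

Each user hashes his or her own estimate of $S$. Alice's pad $\hat K_1$ is the first $nR_1$ bits of her result, and Bob's pad $\hat K_2$ is the last $nR_2$ bits of his. The pair $\hat K=(\hat K_1,\hat K_2)$ equals $K$ outside a negligible event, so $\mathbb H(K|\hat K)$ is negligible by Fano's inequality. Therefore
$$k-\mathbb H(\hat K|Z^n,\mathcal C,h)\le k-\mathbb H(K|T,h)+\mathbb H(K|\hat K)$$
is negligible.

*Code selection:* For fixed $(\mathcal C,h)$, let $\epsilon$ be the probability that some estimate of $S$ is wrong, and let $\Delta=k-\mathbb H(\hat K|Z^n)\ge0$. With probability at least $1/2$, the sum $\epsilon+\Delta$ is at most twice its mean, and so is negligible. Fix such a pair $(\mathcal C,h)$.

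*Padding:* Fix $B\ge2$ and run $B$ rounds with fresh local randomness. In the first, the users draw their strings uniformly. In round $b\ge2$, user $i$ takes a new message $M_i^{(b)}$ of $nR_i$ bits and uses the string
$$U_i^{(b)}=M_i^{(b)}\oplus\hat K_i^{(b-1)}.$$
The pair $M^{(b)}$ is uniform and independent of the earlier rounds. So is $U^{(b)}$, whether or not errors have occurred. Let $G_b$ collect the strings, local randomness, and channel symbols of round $b$. Then $G_1,\dots,G_B$ are i.i.d.

If no estimate is wrong, both users know all strings and all pads, and hence all messages. The error probability is at most $B\epsilon$.

*Leakage:* Write $Z^{(b)}$ for Eve's observation in round $b$. Since $M^{(j)}=U^{(j)}\oplus\hat K^{(j-1)}$, the messages $M^{(b+1)},\dots,M^{(B)}$ are functions of $G_b,\dots,G_B$. Thus, for $b\ge2$,
$$\begin{aligned}
&\mathbb H\big(M^{(b)}\,\big|\,Z^{(1)},\dots,Z^{(B)},M^{(b+1)},\dots,M^{(B)}\big)\\
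&\quad\ge\mathbb H\big(M^{(b)}\,\big|\,Z^{(1)},\dots,Z^{(b-1)},G_b,\dots,G_B\big)\\
&\quad=\mathbb H\big(\hat K^{(b-1)}\,\big|\,Z^{(b-1)}\big)=k-\Delta.
\end{aligned}$$
The first equality holds because $G_b$ contains $U^{(b)}$ and the rounds are independent. Summing over $b$ with the chain rule shows that the total leakage is at most $(B-1)\Delta$.

*Conclusion:* Letting $n\to\infty$ shows that $\frac{B-1}{B}(R_1,R_2)$ is achievable. Letting $B\to\infty$ proves the lemma. ∎

## APPENDIX B
## PROOF OF LEMMA 2

*Code creation:* Put $\lambda=2^{n(\mathbb I(V;O_2)+\delta)}$ and $N=\lceil\lambda2^{n\delta}\rceil$. The code $\mathcal D$ consists of independent words $v(1),\dots,v(N)\sim p_V^n$ and an independent uniform label for each of $0,\dots,N$. Bob scans the words in order, accepting $v(j)$ with probability $\min\{1,\ell(v(j);O_2^n)/\lambda\}$. Let $J$ be the first accepted position, or $0$ if there is none, and let $F$ be its label.

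*Law of the accepted word:* Fix the observations and average over $\mathcal D$. The trials are independent, and each succeeds with probability at most $1/\lambda$. The scan thus reaches position $j$ with probability at least $(1-1/\lambda)^{j-1}$. On the set where $\ell(v;O_2^n)\le\lambda$, the accepted word therefore has density with respect to $p_V^n$ at least
$$\sum_{j=1}^N\Big(1-\frac1\lambda\Big)^{j-1}\frac{\ell(v;O_2^n)}{\lambda}\ge\big(1-\exp(-2^{n\delta})\big)\,\ell(v;O_2^n).$$
Here $\ell(\cdot\,;O_2^n)$ is the conditional density of $V^n$ under the i.i.d. law, and the excluded set is negligible under that law by (F1). So $(v(J),O_1^n,O_2^n,O_e^n)$ is within negligible total variation of $(V^n,O_1^n,O_2^n,O_e^n)$. By (F1), outside a negligible event, $J\ne0$ and
$$\ell(v(J);O_1^n)\ge2^{n(\mathbb I(V;O_1)-\delta)},\qquad\ell(v(J);O_e^n)\le2^{n(\mathbb I(V;O_e)+\delta)}.\tag{13}$$

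*Decoding:* Alice looks for the unique position with label $F$ whose word passes the first test in (13). The list of words is independent of $O_1^n$, so by (F2) the expected number of passing positions is $O(2^{n(r+3\delta)})$. The labels are independent of these positions and of $J$. A passing position other than $J$ therefore has label $F$ with probability $O(2^{-n\delta})$.

*Posterior:* The event $J=j\ge1$ requires that $v(j)$ be accepted. By the Markov chain $V\leftrightarrow O_2\leftrightarrow O_e$,
$$p(j|O_e^n,\mathcal D)\le\frac{\mathbb E\big(\ell(v(j);O_2^n)\,\big|\,O_e^n,\mathcal D\big)}{\lambda}=\frac{\ell(v(j);O_e^n)}{\lambda}.$$
Since $r+\kappa=\mathbb I(V;O_2)-\mathbb I(V;O_e)$, the second inequality in (13) gives (6). ∎
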